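# The Minimax Regret of Shape-Constrained Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Restless* Multi-Armed Bandits (MABs) are often studied under an assumption on the *shape* of the expected rewards, such as monotonicity or concavity. We determine the minimax regret, up to logarithmic factors, for two general families of shapes.

In the first family, each of the $K$ reward curves is piecewise $k$-convex or $k$-concave, with $B$ breakpoints in total and oscillation at most $V$ between breakpoints. For every order $k$, the minimax regret over $T$ rounds is of order
$$\min\Big\{T,\ \sqrt{K(B+1)T}+V^{\frac1{2k+1}}(K+B)^{\frac k{2k+1}}T^{\frac{k+1}{2k+1}}\Big\}.$$
Extrapolation underestimates a $k$-convex arm, so optimism is unavailable. Replacing the sign constraint by the variation budget it implies provably costs a power of $K$. Our algorithm, `Crowd-Aware Restarts`, retests each arm at a rate inversely proportional to the number of arms with a similar forecast. Its analysis uses Davenport–Schinzel sequences.

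In the second family, the curves obey an arbitrary finite system of shift-invariant linear difference inequalities. For fixed $K$, we give a formula for the regret exponent. The exponents that occur are exactly $1/2$ and the rationals in $(1/2,1)$ with odd denominator.

## 1 Introduction

In a Multi-Armed Bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The problem is *restless* when the expected rewards move with time whatever the learner does. Regret is then measured against the best arm of each round, so some assumption on the movement is needed.

A quantitative assumption bounds the number of changes (Garivier and Moulines, 2011), the total variation (Besbes et al., 2014), or a Hölder norm (Jia et al., 2023; Suk, 2024). A *shape constraint* fixes a sign instead: rewards decay (Seznec et al., 2020), or grow with diminishing returns (Metelli et al., 2022).

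| Shape | Migali et al. (2025) | **This work** (upper and lower bound) |
|---|---|---|
| Rising concave | between $K^{2/5}T^{3/5}$ and $K^{15/11}T^{7/11}$ | $K^{2/5}T^{3/5}$ |
| $k$-convex or $k$-concave | – | $K^{\frac k{2k+1}}T^{\frac{k+1}{2k+1}}$ |
| The same, with $B$ breakpoints | – | $\sqrt{KBT}+(K+B)^{\frac k{2k+1}}T^{\frac{k+1}{2k+1}}$ |
| Linear system $\mathcal P$, fixed $K$ | – | $T^{1-\gamma(\mathcal P)}$, see (2) |

Table 1: Leading terms of the minimax regret for unit variation, without logarithmic factors.

**Motivation.** Migali et al. (2025) showed that shapes differ in value. Monotonicity leaves the regret at $T^{2/3}$, while adding concavity brings it to somewhere between $T^{3/5}$ and $T^{7/11}$. These assumptions fix the signs of the first and second differences. Their theory does not cover accelerating, single-peaked or S-shaped rewards. Nor does it use the fact that learning curves such as $1-e^{-at}$ have differences of constant sign at every order.

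> **Question 1**: What is the minimax regret, *jointly in $K$ and $T$*, when the $k$-th differences of the expected rewards change sign a limited number of times?

Other constraints, such as those describing seasonal growth, do not concern the sign of a $k$-th difference.

> **Question 2**: Which exponents of $T$ can a linear shape constraint produce, and how is the exponent determined by the constraint?

**Original Contribution.** We answer both questions up to logarithmic factors.

- Section 3 gives the lower bounds. It also shows that a budget on the $k$-th differences, without a sign, is harder by a factor of at least $K^{1/(2k+1)}$, up to logarithms.
- Section 4 contains the main result, an algorithm that is optimal simultaneously in $K$, $T$, $B$ and $V$ for every $k$ (Theorem 4.4). This answers **Question 1**. The rising concave problem is a special case with $k=2$ and $B=0$.
- Section 5 gives the matching upper bound for linear systems (Theorem 5.2), answering **Question 2**.

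Appendix A discusses related works, and Appendices B–E contain the proofs.

## 2 Setting

Let $K,T\ge2$. Write $[\![a,b]\!]=\{a,\dots,b\}$ and $[\![b]\!]=[\![1,b]\!]$. In round $t$, a possibly randomized policy $\pi$ pulls $I_t\in[\![K]\!]$ and observes $Y_{I_t,t}$. The rewards $Y_{i,t}$ are independent and $1$-subgaussian, with means $\mu_i(t)\in[0,1]$.

**Learning Problem.** Let $\mu^*(t)=\max_i\mu_i(t)$. The regret on an instance $\boldsymbol\nu$ and the minimax regret of a class $\mathcal E$ are
$$R_{\boldsymbol\nu}(\pi,T)=\mathbb E\sum_{t=1}^T\big(\mu^*(t)-\mu_{I_t}(t)\big),\qquad R^*(\mathcal E)=\inf_\pi\sup_{\boldsymbol\nu\in\mathcal E}R_{\boldsymbol\nu}(\pi,T).$$

**Sign Constraints.** Let $Sf(t)=f(t+1)$ and $D=S-1$. A function $f$ is *$k$-convex* on an interval $J$ if $D^kf(u)\ge0$ whenever $u,u+k\in J$. It is *$k$-concave* if $-f$ is $k$-convex. Fix integers $k\ge1$ and $B\ge0$, and let $V\in[0,1]$.

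**Assumption 2.1** (Piecewise sign constraint). *For each arm $i$, the set $[\![T]\!]$ splits into intervals called phases. On each phase, $\mu_i$ is $k$-convex or $k$-concave, and its oscillation $\max\mu_i-\min\mu_i$ is at most $V$. The first round of each non-initial phase is a breakpoint. The arms have at most $B$ breakpoints in total.*

The signs and breakpoints are unknown, and a curve may jump at a breakpoint. We call this class $\mathcal E_k(B,V)$ and set
$$\Phi:=\sqrt{K(B+1)T}+V^{\frac1{2k+1}}(K+B)^{\frac k{2k+1}}T^{\frac{k+1}{2k+1}}.\tag{1}$$
The family includes switching bandits ($V=0$), rising and rotting bandits ($k=1$, $B=0$), single-peaked curves ($k=1$, $B=K$) and S-shaped curves ($k=2$, $B=K$).

**Linear Systems.** Let $\mathcal P$ be a finite nonempty set of nonzero real polynomials vanishing at $1$.

**Assumption 2.2** (Linear system). *For all $i\in[\![K]\!]$, $P\in\mathcal P$ and $t\le T-\deg P$, we have $P(S)\mu_i(t)\ge0$.*

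We call this class $\mathcal E_{\mathcal P}$. Let $m_P(\omega)\ge0$ be the multiplicity of $\omega\in\mathbb C$ as a root of $P$. The *order* of $P$ is $k_P=m_P(1)$, and its *sign* is that of $P^{(k_P)}(1)$. The system is *rigid* if two members have equal orders and opposite signs. Define
$$\gamma(\mathcal P):=\frac12\ \text{ if $\mathcal P$ is rigid},\qquad\gamma(\mathcal P):=\min_{|\omega|=1}\ \max_{P\in\mathcal P}\ \frac{k_P}{2m_P(\omega)+1}\ \text{ otherwise}.\tag{2}$$
In the second case $\gamma<1/2$, as the choice $\omega=1$ shows.

The positive constants $c,C$ may change from line to line. They depend only on $k$ in results about sign constraints, and only on $\mathcal P$ and $K$ in results about linear systems.

## 3 Lower Bounds

### 3.1 General Recipe

We use the window construction of Besbes et al. (2014) and Migali et al. (2025), extended to perturbations that change sign. Take a base curve $f$, disjoint windows $J_1,\dots,J_n$, and bumps $g_w$ supported on $J_w$. For $\boldsymbol o\in[\![K]\!]^n$, let $\boldsymbol\nu_{\boldsymbol o}$ have unit-variance Gaussian rewards with means $\mu_i=f+\sum_{w:o_w=i}g_w$.

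**Lemma 3.1** (General Lower Bound). *Suppose $|J_w|\,\|g_w\|_\infty^2\le K/4$ for every $w$, and let $\boldsymbol o$ be uniform. Then every policy satisfies*
$$\mathbb E_{\boldsymbol o}R_{\boldsymbol\nu_{\boldsymbol o}}(\pi,T)\ge\frac14\sum_w\sum_tg_w(t)^+.$$

We call the double sum the *area* of the construction.

### 3.2 Specializing to Sign Constraints

A base curve with a nonzero $k$-th derivative can hide small smooth bumps, and breakpoints can pay for rectangular ones.

**Theorem 3.2** (Lower Bound for Sign Constraints). *We have $R^*(\mathcal E_k(B,V))\ge c\min\{T,\Phi\}$. For $B=0$, this holds even when the signs of $D\mu_i,\dots,D^k\mu_i$ follow any prescribed pattern common to all arms.*

Away from the ends of the horizon, a bounded $k$-convex curve satisfies $\sum_t|D^k\mu_i(t)|\le CT^{1-k}$ (Lemma E.2). An argument that retains only this budget cannot match Theorem 3.2.

**Proposition 3.3** (The Sign Matters). *Consider the instances with $\sum_t|D^k\mu_i(t)|\le T^{1-k}$ for each arm. For $T\ge T_0(K,k)$, their minimax regret is at least $c(KT)^{(k+1)/(2k+1)}$.*

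### 3.3 Specializing to Linear Systems

For a general system, we modulate the bumps by the frequency that the constraints detect least.

**Theorem 3.4** (Lower Bound for Linear Systems). *We have $R^*(\mathcal E_{\mathcal P})\ge cT^{1-\gamma(\mathcal P)}$.*

## 4 Upper Bound for Sign Constraints

Polynomial extrapolation overestimates a $k$-concave arm, and the learner finds the error by playing that arm. It underestimates a $k$-convex arm, which can therefore overtake the others unnoticed. Apparently bad arms must be retested.

A test at accuracy $\ell$ of an arm with gap $\ell$ costs about $1/\ell$. With a budget of $\varepsilon$ per round, a round-robin schedule returns to each arm every $K/(\varepsilon\ell)$ rounds. Each unnoticed overtaking can then cost $K/\varepsilon$. This is too much, because every arm has its own supply of curvature and the arms can take turns spending it.

We instead retest an arm every $n/(\varepsilon\ell)$ rounds, where $n$ is the size of its *crowd*, the set of arms with a similar forecast. Two facts make this work.

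- Arms in small crowds can be tested often, because on average few well-separated polynomials lie near an upper envelope.
- An arm that accelerates away from a large crowd stays above all of its forecasts until the next breakpoint. The loss can be shared among these forecasts, and they are not charged again.

**Algorithm.** Let $\phi(x)=(1,x,\dots,x^{k-1})^\top$. For a set $X$ of rounds, put
$$A_X=\sum_{u\in X}\phi(u)\phi(u)^\top,\qquad G_X=\det A_X,\qquad w_X(x)=\|\phi(x)\|_{A_X^{-1}}.$$
Let $X_i^{s,t}$ be the set of rounds in $[\![s,t-1]\!]$ in which arm $i$ was pulled. For $X=X_i^{s,t}$, let $\hat\mu_i^{s,t}$ be the least-squares polynomial of degree less than $k$ through the observed rewards. Set $G_i^{s,t}=G_X$ and $r_i^{s,t}=\beta w_X$, where $\beta=5\sqrt{k^3\log T}$. If $|X|<k$, the fit is $0$ and $w_X=\infty$.

The algorithm has a parameter $\varepsilon\in(0,1/2]$. Its *scales* $\ell$ are the integer powers of two in $[4\varepsilon,2]$, and $\ell_0$ is the smallest. For each arm it keeps an epoch start $a_i$, a fitting time $b_i$, and a test start $s_{i,\ell}$ for each scale, with $a_i\le b_i\le s_{i,\ell}$.

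The *forecast* of arm $i$ is $Q_i=\hat\mu_i^{a_i,b_i}$, with radius $r_i=r_i^{a_i,b_i}$. With $\theta=4^{-k-1}$, its *crowd* in round $t$ is
$$\mathcal C_{i,\ell}=\big\{j:\ |Q_j(x)-Q_i(x)|\le\theta\ell\ \text{ for all real }x\in[s_{i,\ell},t]\big\}.$$

---

**Algorithm 1** `Crowd-Aware Restarts` (`CAR`$(k,\varepsilon)$).

Initialize all $a_i$, $b_i$ and $s_{i,\ell}$ to $1$. In each round $t$:

1. For each arm $i$:
   - *(Refit)* If $G_i^{a_i,t}>2G_i^{a_i,b_i}$, set $b_i\leftarrow t$.
   - *(Reset)* If $|\hat\mu_i^{s,t}(t)-Q_i(t)|>r_i^{s,t}(t)+r_i(t)+\varepsilon$ for some $s\in[\![a_i,t]\!]$, set $a_i\leftarrow t$ and $b_i\leftarrow t$.
   - If $b_i=t$, set $s_{i,\ell}\leftarrow t$ for every $\ell$.
2. If some arm has $Q_i(t)<-1$, pull it and end the round.
3. Let $\lambda_t=\max_iQ_i(t)$. Call $(i,\ell)$ *active* if $Q_i(t)\ge\lambda_t-\ell$.
   - *(Restart)* For each active pair with $|\mathcal C_{i,\ell}|<\varepsilon\ell(t-s_{i,\ell})$, set $s_{i,\ell}\leftarrow t$.
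4. If some active pair has $r_i^{s_{i,\ell},t}(t)>\ell/32$, choose such a pair with the largest $\ell$, pull $i$, and set $\ell_t=\ell$. Otherwise, pull an arm with $Q_i(t)=\lambda_t$ and set $\ell_t=\ell_0$.

---

**Regret Analysis.** In the following lemmas we assume $T\ge\max\{K,k\}$ and $\varepsilon\ge T^{-1/2}$. Put $\xi_t=\min\{1,|Q_{I_t}(t)-\mu_{I_t}(t)|\}$ and $Z_t=(\mu^*(t)-\lambda_t-\ell_t)^+$.

In a round that ends at step 2, we have $\xi_t=1$ and we set $\ell_t=Z_t=0$. In every other round, $Q_{I_t}(t)\ge\lambda_t-\ell_t$. Hence
$$\mu^*(t)-\mu_{I_t}(t)\le\underbrace{\xi_t}_{\text{Forecasting}}+\underbrace{2\ell_t}_{\text{Testing}}+\underbrace{Z_t}_{\text{Surprise}}.\tag{3}$$

Each value taken by $(i,b_i)$ counts as a separate forecast. Let $M$ be the number of forecasts, and let $N=(K+B)(1+(V/\varepsilon)^{1/k})$. Appendix C defines a concentration event $\mathcal G$ of probability at least $1-1/T$.

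**Lemma 4.1** (Forecasting). *On $\mathcal G$, we have $M\le CN\log^2T$ and $\sum_t\xi_t\le2\varepsilon T+C\sqrt{NT\log^3T}$.*

The next two lemmas make the two facts above precise.

**Lemma 4.2** (Testing). *On every run, $\sum_t\ell_t\le C(\varepsilon T+M/\varepsilon)\log^4T$.*

**Lemma 4.3** (Surprise). *On $\mathcal G$, we have $\sum_tZ_t\le C\varepsilon^{-1}(M+KB)\log^3T$.*

Thus a change of forecast costs about $1/\varepsilon$, and only a breakpoint costs $K/\varepsilon$. Balancing the terms gives the main result.

**Theorem 4.4** (Upper Bound for Sign Constraints). *Suppose $\Phi\le T/2$, and let $\varepsilon=\Phi/T$. For every $\boldsymbol\nu\in\mathcal E_k(B,V)$,*
$$R_{\boldsymbol\nu}(\mathtt{CAR}(k,\varepsilon),T)\le C\,\Phi\log^6T.$$
*Consequently, for all $K,T,B,V$,*
$$c\min\{T,\Phi\}\le R^*(\mathcal E_k(B,V))\le C\min\{T,\Phi\}\log^6T.$$

The rising and rising concave classes of Migali et al. (2025), with budget $V_T$ and $\sigma=1$, lie in $\mathcal E_k(0,\min\{1,V_T\})$ for $k=1$ and $k=2$ respectively. Their two lower bounds are therefore tight in $K$, $T$ and $V_T$, including the truncation of $V_T$ at $1$.

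For $B=0$, $V=1$ and $K\le T$, the rate equals $\sqrt{KT}\,(T/K)^{1/(4k+2)}$. Arbitrary mixtures of the curves $1-e^{-at}$ and $1-t^{-a}$, with $a>0$, satisfy the assumption for every $k$. Their minimax regret is thus at most $\sqrt{KT}\,T^{o(1)}$, nearly that of stationary bandits.

## 5 Upper Bound for Linear Systems

We split each admissible curve into one component per root of the system. Each component is then controlled by the constraint that is strongest at its frequency.

**Lemma 5.1** (Covering). *Let $\gamma=\gamma(\mathcal P)$. There is a set $\mathcal N\subset\mathbb R^T$ with $\log|\mathcal N|\le CT^{1-2\gamma}\log^2T$ such that every $f:[\![T]\!]\to[0,1]$ satisfying the system is within $\ell_1$ distance $CT^{1-\gamma}\log T$ of $\mathcal N$.*

Running `Exp4` (Auer et al., 2002) on the induced greedy policies matches Theorem 3.4.

**Theorem 5.2** (Upper Bound for Linear Systems). *We have $R^*(\mathcal E_{\mathcal P})\le CT^{1-\gamma(\mathcal P)}\log^{3/2}T$.*

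Formula (2) is easy to evaluate. In the following examples, $p\ge2$ and $0\le\varrho<1$.

| Constraint | $\mathcal P$ | Regret |
|---|---|---|
| Geometrically shrinking increments | $\{z-1,\ -(z-1)(z-\varrho)\}$ | $T^{1/2}$ |
| Rising concave within each season | $\{z^p-1,\ -(z^p-1)^2\}$ | $T^{3/5}$ |
| Rising within each season | $\{z^p-1\}$ | $T^{2/3}$ |
| Each $p$-round total is at least the preceding one | $\{(z^p-1)^2/(z-1)\}$ | $T^{4/5}$ |

A non-rigid system has $\gamma=k/(2m+1)$ with $1\le k\le m$. Every such value is attained, by the single polynomial $(z-1)^k(z+1)^m$. The minimax exponents are therefore exactly $1/2$ and the rationals in $(1/2,1)$ with odd denominator. For example, $7/11$ occurs and $3/4$ does not.

## 6 Discussion and Conclusions

A sign constraint helps in two ways. It limits the curvature of each arm, which sets the exponent of $T$. It also makes overtaking persistent, which sets the exponent of $K$. Proposition 3.3 shows that the second effect does not follow from the first.

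Several questions remain. `CAR` needs $k$, $T$, and upper bounds on $B$ and $V$, and we have not shown that it can adapt to them. Our constants grow quickly with $k$, and the logarithms are not optimized. For general linear systems we have determined the exponent of $T$, but not that of $K$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- D. Baby, Y.-X. Wang. Adaptive online estimation of piecewise polynomial trends. NeurIPS, 2020.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
- M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.
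- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- A. Goldenshluger, A. Nemirovski. Adaptive de-noising of signals satisfying differential inequalities. IEEE Trans. Inf. Theory, 1997.
- S. Jia, Q. Xie, N. Kallus, P. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.
- M. Klazar. A general upper bound in extremal theory of sequences. Comment. Math. Univ. Carolin., 1992.
- O. Levy, N. Touitou, A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
- A. G. Manegueu, A. Carpentier, Y. Yu. Generalized non-stationary bandits. arXiv:2102.00725, 2021.
- A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. ICML, 2022.
- C. Migali, M. Mussi, G. Genalti, A. M. Metelli. Tightening regret lower and upper bounds in restless rising bandits. NeurIPS, 2025.
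- G. Nivasch. Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. J. ACM, 2010.
- J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.
- J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

## A Related Works

**Shape-Constrained Bandits.** Seznec et al. (2020) and Metelli et al. (2022) exploit the upward bias of extrapolation for decreasing and concave curves, respectively. Lemma E.1 extends their observation to every order and every set of sampling times. Migali et al. (2025) count how often two concave arms can cross and separate. We count visits to the upper envelope of all forecasts, which avoids a sum over pairs of arms.

**Restless Bandits.** For $2$-Hölder means, the extended version of Jia et al. (2023) states a $\widetilde{\mathcal O}(K^{4/5}T^{3/5})$ bound, whose proof is questioned by Migali et al. (2025). Suk (2024) adaptively obtains a rate of the same form as (1) with $B=0$, assuming that the *gaps* $\mu^*-\mu_i$ are Hölder. Our curves need not be Hölder of order $k$, and their gaps generally have corners where the best arm changes.

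Manegueu et al. (2021) obtain $\widetilde{\mathcal O}(K\sqrt{nT})$ for polynomial means with $n$ pieces per arm. They also treat gaps with few inflexion points. Testing bad arms at dyadic accuracies follows Auer et al. (2019). Levy et al. (2026) tune test rates to the sizes of arm classes given in advance, whereas our crowds are learned and change with time.

Higher-order variation has been studied without bandit feedback by Baby and Wang (2020) and Wang et al. (2026). Goldenshluger and Nemirovski (1997) study denoising under norm bounds on general differential operators.

**Tools.** The confidence radii and the determinant-doubling rule come from Abbasi-Yadkori et al. (2011). The adaptive partition in Appendix C.2 follows Birman and Solomyak (1967). The sampling argument in Appendix C.3 follows Clarkson and Shor (1989).

## B Lower Bounds

### B.1 Proof of Lemma 3.1

Fix $w$ and all other coordinates of $\boldsymbol o$. Let $\mathbb P_i$ be the law of the interaction when $o_w=i$, and $\mathbb P_0$ the law when $g_w$ is omitted. If $n_i$ counts the pulls of $i$ in $J_w$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\|g_w\|_\infty^2\mathbb E_0n_i/2$. The Pinsker and Cauchy–Schwarz inequalities give, for $t\in J_w$,
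$$\frac1K\sum_i\mathbb P_i(I_t=i)\le\frac1K+\frac{\|g_w\|_\infty}2\sqrt{\frac{|J_w|}K}\le\frac34.$$
The regret in round $t$ is at least $g_w(t)^+\mathbf 1[I_t\ne o_w]$. Summing proves the claim. ∎

The constructions use two fixed functions. The first is a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$. For windows of length $L$, put $\psi_w(t)=\psi(t/L-w+1)$. Any sum of distinct $\psi_w$ has $j$-th differences $O_j(L^{-j})$.

The second depends on finitely many orders $j\ge1$ and signs $\varsigma_j$:
$$F(x)=\frac12+\sum_j\varsigma_j\frac{(x/4)^j}{j!}.$$
Since $e^{1/4}-1<0.3$, on $[0,1]$ we have $0.2<F<0.8$, and $\varsigma_jF^{(j)}\ge0.7\cdot4^{-j}$ for each of these orders.

### B.2 Proof of Theorem 3.2

*First term.* Split the horizon into $n=\min\{T,\lfloor B/2\rfloor+1\}$ windows of length at most $2T/n$. Use base $0$ and constant bumps of height $\min\{1,\sqrt{Kn/(8T)}\}$. There are at most $2(n-1)\le B$ breakpoints. Lemma 3.1 gives regret at least $c\min\{T,\sqrt{K(B+1)T}\}$.

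*Second term.* Now let $n=\lfloor B/K\rfloor+1$, so that $K+B\le2Kn\le2K(B+1)$. If $V^2T<2Kn$, the second term of (1) is at most $\sqrt{2KnT}$ and we are done. Otherwise, split the horizon into $n$ phases, common to all arms, each of length $H\ge T/(2n)\ge K/V^2$. This uses at most $B$ breakpoints.

Index a phase by $[\![H]\!]$. Use the base $VF(t/H)$, with orders $1,\dots,k$, and $\lfloor H/L\rfloor$ bumps $\delta\psi_w$, where
$$L=\big\lfloor(KH^{2k}/V^2)^{1/(2k+1)}\big\rfloor\in[K,H],\qquad\delta=c_0V(L/H)^k.$$
Then $L\delta^2\le c_0^2K$. For $0\le j\le k$, the bumps change the $j$-th differences by at most $Cc_0VH^{-j}$. For small $c_0$, all curves therefore lie in $[0,V]$ and keep the signs $\varsigma_j$.

The area of the phase is at least $c\delta H\ge cV^{1/(2k+1)}K^{k/(2k+1)}H^{(k+1)/(2k+1)}$. Sum over the $n$ phases and apply Lemma 3.1. ∎

### B.3 Proof of Proposition 3.3

Use base $0$ and $n=\lceil(KT)^{1/(2k+1)}\rceil$ bumps $\delta\psi_w$, with $L=\lfloor T/n\rfloor$ and $\delta=c_0K/n^k$. Then $L\delta^2\le c_0^2K$, and $\delta\le1$ for large $T$. For small $c_0$, an arm with at most $2n/K$ bumps satisfies
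$$\sum_t|D^k\mu_i(t)|\le C(n/K)\delta L^{1-k}\le T^{1-k}.$$
For large $T$, this holds for all arms with probability at least $7/8$. The regret never exceeds the area, because the bumps are nonnegative. By Lemma 3.1, some admissible instance has regret at least one eighth of the area, hence at least $c\delta T$. ∎

### B.4 Proof of Theorem 3.4

Constant curves are admissible, so the bound $c\sqrt T$ always holds. This covers rigid systems and bounded $T$.

Otherwise, each order occurring in $\mathcal P$ has a single sign. Build $F$ from these orders and signs, and take $f(t)=F(t/T)$. For large $T$,
$$P(S)f(t)=\frac{P^{(k_P)}(1)}{k_P!}\,T^{-k_P}F^{(k_P)}(t/T)+O(T^{-k_P-1})\ge cT^{-k_P}.$$
Let $\omega$ attain the minimum in (2), and put $L=\lceil T^{2\gamma}\rceil$. Use $\lfloor T/L\rfloor$ bumps $g_w(t)=c_0L^{-1/2}\psi_w(t)\operatorname{Re}\omega^t$.

We have $(S-\omega)^m[\omega^tg(t)]=\omega^{t+m}D^mg(t)$. Any sum of distinct bumps therefore changes $P(S)f$ by at most
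$$Cc_0L^{-m_P(\omega)-1/2}\le Cc_0T^{-\gamma(2m_P(\omega)+1)}\le Cc_0T^{-k_P}.$$
So all instances are admissible for small $c_0$.

Over $n$ consecutive rounds, $\sum(\operatorname{Re}\omega^t)^+\ge n/4-O(1)$, because $x^+\ge(x+x^2)/2$ on $[-1,1]$. The area is thus at least $cTL^{-1/2}\ge cT^{1-\gamma}$. Apply Lemma 3.1. ∎

## C Upper Bound for Sign Constraints

### C.1 Additional Notation and Concentration

Let $\bar\mu_i^{s,t}$ be the least-squares fit to the noiseless values $\mu_i(u)$, $u\in X_i^{s,t}$. An *epoch* of arm $i$ is a maximal period with constant $a_i$. A *test* is a maximal period with constant $s_{i,\ell}$. Put $\Gamma=k+1+2k^2\log_2T$.

If $|X|\ge k$, then $A_X$ is a positive definite integer matrix with trace at most $T^{2k}$. Hence $1\le G_X\le T^{2k^2}$ and $A_X\succeq\kappa I$, where $\kappa=T^{-2k^2}$. For $t\notin X$ we have $G_{X\cup\{t\}}=G_X(1+w_X(t)^2)$. Thus any rounds $t_1<t_2<\cdots$ satisfy
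$$\sum_j\min\{1,\,w_{\{t_1,\dots,t_{j-1}\}}(t_j)^2\}\le\Gamma.\tag{4}$$

Fix $i$ and $s$, and let $X=X_i^{s,t}$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{u\in X}(Y_{i,u}-\mu_i(u))\phi(u)\Big\|^2_{(\kappa I+A_X)^{-1}}\le2\log\frac1\delta+\log\frac{\det(\kappa I+A_X)}{\kappa^k}.$$
Take $\delta=T^{-3}$. When $|X|\ge k$ we have $\kappa I+A_X\preceq2A_X$, so the squared $A_X^{-1}$-norm is at most $22k^3\log T\le\beta^2$. By a union bound and Cauchy–Schwarz, the event
$$\mathcal G=\big\{|\hat\mu_i^{s,t}(x)-\bar\mu_i^{s,t}(x)|\le r_i^{s,t}(x)\ \text{ for all }i,s,t,x\big\}$$
has probability at least $1-1/T$.

After step 1, $G_i^{a_i,t}\le2G_i^{a_i,b_i}$. For positive definite matrices, $A\preceq A'$ and $\det A'\le2\det A$ imply $A'\preceq2A$. Combining this with the reset rule, on $\mathcal G$ every $s\in[\![a_i,t]\!]$ satisfies
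$$r_i(t)\le2r_i^{s,t}(t),\qquad|\bar\mu_i^{s,t}(t)-Q_i(t)|\le4r_i^{s,t}(t)+\varepsilon.\tag{5}$$
If a reset has just occurred, then $s=t$ and both right-hand sides are infinite.

Below, $e(s,t)$ is the extrapolation remainder (9) of the arm under discussion.

### C.2 Proof of Lemma 4.1

*Pieces.* By Lemma E.2, each phase splits into $O(\log T)$ intervals $J$ that are single rounds or satisfy $\sum_{u\in J}|D^k\mu_i(u)|\le CV|J|^{1-k}$.

In an interval of the second kind, let $s_1=\min J$, and let $s_{l+1}$ be the first later $t\in J$ with $|e(s_l,t)|>\varepsilon$. Put $n_l=s_{l+1}-s_l$ and $v_l=\sum_{s_l\le u<s_{l+1}}|D^k\mu_i(u)|$. Then $\varepsilon<v_ln_l^{k-1}$. Hölder's inequality gives
$$\sum_l(v_ln_l^{k-1})^{1/k}\le\Big(\sum_lv_l\Big)^{1/k}|J|^{(k-1)/k}\le CV^{1/k}.$$
Cutting at the $s_l$ therefore produces at most $CN\log T$ *pieces* over all arms.

Within a piece, $|e(s,t)|\le\varepsilon$. Consider the noiseless fits based on at least $k$ earlier rounds of the piece containing $t$. By Lemma E.1(i), their values at $t$ all lie in one interval of length $\varepsilon$ containing $\mu_i(t)$.

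*Number of forecasts.* On $\mathcal G$, a reset is therefore impossible when $[\![a_i,t]\!]$ lies in one piece. So there are no more epochs than pieces. Each epoch has at most $\Gamma$ forecasts, by the bounds on $G_X$. Hence $M\le CN\log^2T$.

*Errors.* Apply (5) with $i=I_t$, and with $s$ the later of $a_i$ and the start of the current piece. This gives $\xi_t\le2\varepsilon+4\beta\min\{1,w_{X_i^{s,t}}(t)\}$. There are at most $CN\log T$ nonempty intersections of an epoch with a piece of the same arm. Apply (4) to each of them, and then Cauchy–Schwarz. ∎

### C.3 Proof of Lemma 4.2

A restart has *type* $(\ell,h)$, with $h$ a power of two, if it occurs at scale $\ell$ and the old test start $s$ satisfies $h\le t-s<2h$. Fix a run and a type that occurs in it. We show that the number of restarts of this type satisfies
$$n_{\ell,h}\le C(M\log T+\varepsilon\ell T).\tag{6}$$

*Step 1: sampling.* At each such restart, $1\le|\mathcal C_{i,\ell}|<2\varepsilon\ell h$. Mark each of the $M$ forecasts independently with probability $\eta=1/(4\varepsilon\ell h)<1/2$. *Keep* a restart if the forecast of its arm is the only marked forecast in its crowd. Each restart is kept with probability at least $\eta/2$.

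List the kept restarts chronologically, breaking ties arbitrarily. Replace each by its forecast, obtaining a sequence $\Sigma$.

*Step 2: a forbidden pattern.* Let $p=1+1/\theta$ and $q=4(p^2k+1)$. We claim that $\Sigma$ has no subsequence made of $q$ permutations of the same $p$ forecasts.

Suppose it has, and let $\tau_j$ be the round of the first entry of the $j$-th permutation. Consider a restart in permutation $j$, with $2\le j\le q-1$, occurring in round $t$ with old test start $s$. All $p$ forecasts are in use in round $t$, because each occurs in both neighbouring permutations.

Moreover, $[s,t]\subseteq W_j:=[\tau_{j-1},\tau_{j+1}]$, because the same forecast was restarted in permutation $j-1$. In particular $\tau_{j+1}>\tau_{j-1}$. So the $p^2k+1$ real intervals $W_2,W_6,W_{10},\dots$ are disjoint.

For two of these forecasts with nonconstant difference, the equation $|Q-Q'|=\theta\ell$ has at most $2(k-1)$ real solutions. There are at most $p^2k$ such points over all pairs, so one of the disjoint intervals, say $W_j$, contains none. On $W_j$, each pair is either always within $\theta\ell$ or always more than $\theta\ell$ apart.

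The first alternative is impossible, since the restarts of permutation $j$ were kept. By continuity, the $p$ forecasts then have a fixed order on $W_j$. The lowest lies more than $(p-1)\theta\ell=\ell$ below the highest. Its arm was therefore not active at its restart in permutation $j$, a contradiction.

*Step 3: counting.* Two restarts of this type for the same arm are at least $h$ rounds apart. Hence $\Sigma$ consists of at most $2T/h$ blocks, each with distinct symbols. Apply Lemma E.3 and take expectations over the marks:
$$\frac\eta2\,n_{\ell,h}\le C\eta M\log(2M)+\frac{2pT}h.$$
Since $M\le KT\le T^2$, this proves (6).

*Step 4: cost.* Every test begins with a new forecast or a restart. Summing (6) over $h$, there are at most $C(M\log^2T+\varepsilon\ell T\log T)$ tests at scale $\ell$. By (4), step 4 of the algorithm selects each test at most $(32\beta/\ell)^2\Gamma$ times. Therefore
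$$\sum_t\ell_t\le\ell_0T+C\sum_\ell\frac{\beta^2\Gamma}\ell\big(M\log^2T+\varepsilon\ell T\log T\big).$$
Finally, $\ell_0<8\varepsilon$, $\sum_\ell1/\ell\le1/\varepsilon$, $\beta^2\Gamma\le C\log^2T$, and there are $O(\log T)$ scales. ∎

### C.4 Proof of Lemma 4.3

Call $(t,i,v)$ a *surprise* if round $t$ reaches step 4 and $\lambda_t+\ell_t<v\le\mu_i(t)$. Then $\ell_t<v-Q_i(t)\le2$. Let $\ell$ be the smallest scale with $\ell\ge v-Q_i(t)$, and let $s=s_{i,\ell}$.

The pair $(i,\ell)$ is active, and $\ell>\ell_t\ge\ell_0$. Hence $\ell\ge8\varepsilon$ and, by step 4, $r_i^{s,t}(t)\le\ell/32$. In particular, the test has at least $k$ observations and was not restarted in round $t$. Give the surprise the *type* $(\ell,h)$, where $h$ is the power of two with $h\le t-s<2h$. Using (5), we obtain
$$\frac\ell2<v-Q_i(t)\le\ell,\qquad\bar\mu_i^{s,t}(t)<v-\frac\ell4,\qquad r_i(t)\le\frac\ell{16},\qquad\varepsilon\ell h\le|\mathcal C_{i,\ell}|\le K.\tag{7}$$

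Cut the horizon at all breakpoints of all arms into *stretches*. A *witness* is a pair consisting of a stretch and a forecast that is in use during it. At most $K$ forecasts survive each cut, so there are at most $M+KB$ witnesses.

There are $O(\log^2T)$ types. It suffices to show that each contributes at most $C(M+\Gamma KB)/\varepsilon$ to $\sum_tZ_t$.

**Orders $k\ge2$.** To each round with $Z_t>0$, attach a surprise with $i$ optimal and $v=\mu^*(t)$. Then $Z_t\le\ell$. Fix a type. We bound the number of its rounds by $C(M+\Gamma KB)/(\varepsilon\ell)$.

*Case 1: $s$ and $t$ lie in different phases of $i$.* Then $t$ is less than $2h$ rounds after a breakpoint. By (7), there are at most $2hB\le2KB/(\varepsilon\ell)$ such rounds.

In the remaining cases, $s$ and $t$ lie in one phase. By (7) and Lemma E.1(i), that phase is $k$-convex and $e(s,t)>\ell/4$.

*Case 2: $a_i$ also lies in that phase.* Let $Q$ be the forecast of any member of $\mathcal C_{i,\ell}$. Let $t'\ge t$ lie in the same stretch as $t$, and put $\rho=(t'-s)/(t-s)$. Keep $Q_i$, $r_i$, $a_i$ and $b_i$ as they are in round $t$. Lemma E.1(ii)–(iii) and (7) give
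$$\mu_i(t')\ge\bar\mu_i^{a_i,b_i}(t')+e(s,t')\ge Q_i(t')-r_i(t')+e(s,t')\ge Q_i(t')+\tfrac3{16}\ell\rho^{k-1}.$$
Since $|Q-Q_i|\le\theta\ell$ on $[s,t]$, the extremal property of Chebyshev polynomials gives
$$|Q(t')-Q_i(t')|\le\theta\ell(4\rho)^{k-1}=\tfrac1{16}\ell\rho^{k-1}.$$
Hence $\mu^*(t')\ge Q(t')+\ell\rho/8$.

Suppose that $t'$ is also a round of this type, with $Q$ in its crowd. Then $\mu^*(t')\le Q(t')+(1+\theta)\ell$ by (7). This forces $\rho<16$, so $t'<t+30h$.

Each witness therefore belongs to the crowds of at most $30h$ rounds of Case 2. Each such round has at least $\varepsilon\ell h$ witnesses in its crowd. By double counting, there are at most $30(M+KB)/(\varepsilon\ell)$ such rounds.

*Case 3: $a_i$ lies in an earlier phase.* The breakpoint that starts the current phase then lies in the epoch of $Q_i$. So at most $\Gamma B$ pairs of a forecast and a phase occur. Fix one pair. Greedily select rounds $t_1<\dots<t_n$ belonging to it, at least $2h$ apart, so that the pair has at most $2hn$ rounds. Let $s_j$ be their test starts, and note that $s_j>t_{j-1}$.

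Put $g=\mu_i-Q_i$, $y_j=D^{k-1}g(t_j-k+1)$, and $\zeta=\ell/(2h)^{k-1}$. The function $D^{k-1}g$ is non-decreasing on the phase. For $j\ge2$, formula (9) gives
$$\ell/4<e(s_j,t_j)\le(2h)^{k-1}(y_j-y_{j-1}),$$
so $y_j-y_{j-1}>\zeta/4$.

By (7), $|g(t_j)|\le\ell$. The scaled divided difference $(k-1)!\,g[t_j,\dots,t_{j+k-1}]$ thus has absolute value at most $k!\,\zeta$. It is also an average of values of $D^{k-1}g$ lying in $[y_j,y_{j+k-1}]$ (Appendix E). If $n\ge2k$, it follows that $y_k\ge-k!\,\zeta$ and $y_{n-k+1}\le k!\,\zeta$.

Hence $n\le8k!+2k$. Case 3 has at most $C\Gamma Bh\le C\Gamma KB/(\varepsilon\ell)$ rounds.

**Order $k=1$.** Here forecasts are constants and the remainder need not grow, so we count level by level. Write $Z_t=\int\mathbf 1[\lambda_t+\ell_t<v\le\mu^*(t)]\,dv$. For each such $(t,v)$, choose the arm $i$ with the longest run of rounds ending at $t$ on which $\mu_i\ge v$.

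Then $(t,i,v)$ is a surprise. By (7), $\mu_i(u)<v$ for some $u\in[\![s,t-1]\!]$. By the choice of $i$, no arm is at least $v$ throughout $[\![s,t]\!]$.

Fix $v$, a type, and a stretch containing $t$. Let $\tau$ be the first round of the stretch. Let $\tau'$ be its first round, if any, at which an arm that is non-decreasing on the stretch is at least $v$. If $s\ge\tau$, then $\mu_i$ is non-decreasing on the stretch, and so $s<\tau'\le t$. Thus $(s,t]$ always contains $\tau$ or $\tau'$, which leaves at most $4h$ choices of $t$.

Let $n(v)$ count the witnesses of this stretch whose value is within $2\ell$ of $v$. If there is at least one choice of $t$, then $n(v)\ge\varepsilon\ell h$ by (7). So there are at most $4n(v)/(\varepsilon\ell)$ choices. Integrating over $v$ and summing over stretches, the type contributes at most $16(M+KB)/\varepsilon$. ∎

### C.5 Proof of Theorem 4.4

If $T<k$ or $\Phi>T/2$, the trivial bound $T$ suffices. Otherwise $K\le T$ and $\varepsilon\ge T^{-1/2}$. The complement of $\mathcal G$ contributes at most $1$. By (3), Lemmas 4.1–4.3, and $\sqrt{NT}\le\varepsilon T+N/\varepsilon$, the regret is at most
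$$C\Big(\varepsilon T+\frac{K(B+1)}\varepsilon+\frac{(K+B)V^{1/k}}{\varepsilon^{1+1/k}}\Big)\log^6T.$$
The choice $\varepsilon=\Phi/T$ gives $\varepsilon^2T\ge K(B+1)$ and $\varepsilon^{2+1/k}T\ge(K+B)V^{1/k}$. Each of the three terms is therefore at most $\varepsilon T=\Phi$. The lower bound is Theorem 3.2. ∎

## D Upper Bound for Linear Systems

### D.1 Proof of Lemma 5.1

We may assume that $T$ is large. Let $\Pi=\prod_{P\in\mathcal P}P$ have degree $d$. Expanding $1/\Pi$ in partial fractions gives a polynomial $E_\omega$ of degree less than $d$ for each distinct root $\omega$ of $\Pi$. These polynomials sum to $1$, and $\Pi/(z-\omega)^{m_\Pi(\omega)}$ divides $E_\omega$.

On $[\![T-d]\!]$ we thus have $f=\sum_\omega f_\omega$, where $f_\omega=E_\omega(S)f$ is bounded by $C$. Put $u_P=P(S)f\ge0$. Since $P(1)=0$, the sum telescopes and $\|u_P\|_1\le C$.

Every $P\in\mathcal P$ divides $(z-\omega)^mE_\omega$, where $m=m_P(\omega)$. Hence, for any interval $J\subseteq[\![T-d]\!]$,
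$$\sum_{t:\ t,t+m\in J}|(S-\omega)^mf_\omega(t)|\le C\sum_{t\in J^+}u_P(t),\tag{8}$$
where $J^+$ extends $J$ by $d$ rounds to the right, within the domain of $u_P$.

*Roots off the unit circle.* Every finite sequence $g$ satisfies $\big||\omega|-1\big|\,\|g\|_1\le\|(S-\omega)g\|_1+C\|g\|_\infty$. Applying this $m$ times and using (8) gives $\|f_\omega\|_1\le C$. We approximate these components by $0$.

*Roots on the unit circle.* Put $g(t)=\omega^{-t}f_\omega(t)$, so that $|D^mg|=|(S-\omega)^mf_\omega|$. On a block of length at most $L$, replace $g$ by its interpolant at the first $m$ rounds. Use $0$ if $m=0$, and interpolate exactly if the block has fewer than $m$ rounds.

By Newton's formula, the $\ell_1$ error is at most $L^m\sum|D^mg|$, where the sum is over the block. The interpolant has at most $d$ Newton coefficients, each bounded by $C$. It remains to choose $P$ and the blocks.

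*Non-rigid systems.* For each $\omega$, formula (2) provides $P$ with $k_P\ge\gamma(2m+1)$. Split $[\![T]\!]$ as in Lemma E.2, and approximate $f$ by $0$ on the single rounds. Cut each inner interval, of length $n$, into $O(n^{1-2\gamma})$ blocks of length at most $L=\lceil n^{2\gamma}\rceil$.

By (8) and Lemma E.2 applied to $J^+$, the error on this interval is at most $CL^mn^{1-k_P}\le Cn^{1-\gamma}$. In total there are $O(T^{1-2\gamma}\log T)$ blocks, and the error is $O(T^{1-\gamma}\log T)$.

*Rigid systems.* Two members have the form $P_1=(z-1)^kU_1$ and $P_2=-(z-1)^kU_2$, with $U_1(1),U_2(1)>0$. Therefore
$$U_2(S)u_{P_1}+U_1(S)u_{P_2}=0.$$
Let $\sigma_j$ be the sum of $u_{P_1}+u_{P_2}$ over $[\![jd,T-jd]\!]$. Sum the identity over $J_j=[\![jd,T-(j+1)d]\!]$. The main terms are at least $c\sigma_{j+1}$, and the boundary terms are $O(\sigma_j-\sigma_{j+1})$. Hence $\sigma_{j+1}\le C(\sigma_j-\sigma_{j+1})$.

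So $\sigma_j$ decays geometrically, and $\sigma_j\le T^{-d}$ for some $j=O(\log T)$ that does not depend on $f$. Use $P=P_1$ and the single block $J_j$, and approximate $f$ by $0$ elsewhere. By (8), the error is $O(\log T)$.

In both cases the blocks do not depend on $f$. Round all coefficients to a grid of mesh $T^{-d-1}$ and take real parts. This adds $O(1)$ to the error and leaves $T^{O(1)}$ choices per block. ∎

### D.2 Proof of Theorem 5.2

For each $(f_1,\dots,f_K)\in\mathcal N^K$, consider the expert that plays $\arg\max_if_i(t)$ in round $t$. Its regret is at most $2\sum_i\|f_i-\mu_i\|_1$. By Lemma 5.1, some expert has regret at most $CT^{1-\gamma}\log T$.

Clip the rewards to $[-3\sqrt{\log T},\,1+3\sqrt{\log T}]$. This changes each mean by $O(1/T)$. With $n$ experts and rewards in an interval of length $\Lambda$, `Exp4` has expected regret $O(\Lambda\sqrt{KT\log(n+1)})$ against the best expert (Auer et al., 2002). Taking $n=|\mathcal N|^K$ proves the claim. ∎

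## E Technical Lemmas

We use a classical fact about divided differences at integer nodes $x_0<\dots<x_j$. The quantity $j!\,f[x_0,\dots,x_j]$ is a convex combination of the values $D^jf(u)$ with $x_0\le u\le x_j-j$. This follows by inserting the missing nodes one at a time.

For $s\le t$, define
$$e(s,t)=\sum_{u=s}^{t-k}\binom{t-u-1}{k-1}D^kf(u).\tag{9}$$
By Newton's formula, $f(t)-e(s,t)$ is the value at $t$ of the polynomial interpolating $f$ at $s,\dots,s+k-1$.

**Lemma E.1** (One-Sided Extrapolation). *Let $f$ be $k$-convex on an interval containing $X$ and $s<t\le t'$. Suppose $|X|\ge k$ and $\max X<t$. Let $\bar f_X$ be the least-squares fit of degree less than $k$ on $X$, and let $\rho=(t'-s)/(t-s)$.*

*(i) If $s\le\min X$, then $f(t)-e(s,t)\le\bar f_X(t)\le f(t)$. For $k$-concave $f$, both inequalities are reversed.*

*(ii) If $\max X<s\le t-k$, then $\bar f_X(t)\le f(t)-e(s,t)$.*

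*(iii) We have $e(s,t')\ge\rho^{k-1}e(s,t)$. If $\max X<s$, then also $w_X(t')\le\rho^{k-1}w_X(t)$.*

*Proof.* For a set $Z$ of $k$ nodes below $t$, let $f_Z$ interpolate $f$ on $Z$. Then
$$f(t)-f_Z(t)=f[Z,t]\prod_{z\in Z}(t-z)\ge0.$$
Move one node from $x$ to $y$, with $x<y<t$, and let $Z'$ be the set of the other nodes. The value $f_Z(t)$ changes by $(y-x)f[Z',x,y]\prod_{z\in Z'}(t-z)\ge0$. Moving the largest node first shows that $f_Z(t)$ is coordinatewise non-decreasing in the sorted nodes. Comparison with the nodes $s,\dots,s+k-1$ proves (i) and (ii) for each $f_Z$ with $Z\subseteq X$.

Let $\Delta(Z)$ be the Vandermonde determinant. Cramer's rule and the Cauchy–Binet formula give Jacobi's identity
$$\bar f_X=\frac1{G_X}\sum_{Z\subseteq X,\ |Z|=k}\Delta(Z)^2f_Z,\qquad G_X=\sum_{Z\subseteq X,\ |Z|=k}\Delta(Z)^2.$$
So $\bar f_X$ is an average of these interpolants, which proves (i) and (ii).

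For (iii), the ratio $(t'-z)/(t-z)$ is non-decreasing in $z<t$ and equals $\rho$ at $z=s$. The binomial coefficient in (9) is proportional to a product of $k-1$ factors $t-z$ with $s<z<t$. This gives the first claim. The second follows from
$$G_Xw_X(t)^2=G_{X\cup\{t\}}-G_X=\sum_{Z\subseteq X,\ |Z|=k-1}\Delta(Z)^2\prod_{z\in Z}(t-z)^2,$$
in which every $z$ is below $s$. ∎

**Lemma E.2** (Curvature Budget). *Let $P$ have degree at most $d$ and a root of multiplicity $k\ge1$ at $1$. Let $f$ have oscillation at most $V$ on an interval $I\subseteq[\![T]\!]$, with $P(S)f\ge0$ wherever it is defined on $I$. Every interval $J\subset I$ at distance at least $|J|+d$ from both ends of $I$ satisfies*
$$\sum_{t\in J}P(S)f(t)\le C_PV|J|^{1-k}.$$
*Moreover, $I$ splits into $O(d)$ single rounds and $O(\log T)$ inner intervals $J$, each at distance at least $|J|+4d$ from both ends.*

*Proof.* Let $n=|J|$. Choose a smooth $\chi\ge0$ that equals $1$ on $J$, vanishes at distance at least $n$ from $J$, and satisfies $|\chi^{(k)}|\le Cn^{-k}$. Summation by parts gives
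$$\sum_JP(S)f\le\sum\chi\cdot P(S)f=\sum(f-\min f)\cdot P(S^{-1})\chi\le C_PVn^{1-k}.$$
For the partition, cut $I$ at geometrically growing distances from its two ends. ∎

A *$(p,q)$-formation* is a concatenation of $q$ permutations of the same $p$ symbols. A sequence is *$p$-sparse* if equal symbols are at least $p$ positions apart.

**Lemma E.3** (Formation-Free Sequences). *Fix $p\ge2$ and $q\ge4$. Suppose a sequence on $n\ge1$ symbols consists of $b$ blocks, each with distinct symbols, and has no $(p,q)$-formation as a subsequence. Then its length is at most $C_{p,q}\,n\log(2n)+pb$.*

*Proof.* Scan the sequence, deleting each entry that equals one of the last $p-1$ retained entries. A deleted entry must equal one of the last $p-1$ entries retained before its block began. So each block loses fewer than $p$ entries, and what remains is $p$-sparse.

Klazar (1992) proved that a $p$-sparse sequence on $n$ symbols with no $(p,q)$-formation has length at most $n\,2^{O_{p,q}(\alpha(n)^{q-3})}$, where $\alpha$ is the inverse Ackermann function; see also Nivasch (2010, Section 1.2). This is at most $C_{p,q}\,n\log(2n)$. ∎
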